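# Shrinkage of Fixed Effects in Short Panels: One Estimator for Every Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon (2020) shows that a shrinkage estimator of time-varying fixed effects, tuned for a given quadratic loss, asymptotically attains the oracle loss in its class. I construct one estimator that attains the oracle loss for all weight matrices over the periods at once. The number of periods is fixed. The errors are independent across the $J$ units, with known, bounded variance matrices of bounded condition number. The fixed effects are arbitrary and normality is not assumed. The expected regret is $O(1/J)$ if the standardized errors have bounded fourth moments, and it vanishes if their squares are uniformly integrable. For every i.i.d. error law whose norm is not constant, the rate obtained is minimax, even among estimators designed for the unweighted loss alone.

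## 1 Introduction

A vector of estimated fixed effects is rarely used for only one purpose. With yearly estimates of teacher value-added, one user wants the latest year, another the average over years, and a third the trend. Each use corresponds to a quadratic loss with its own weight matrix $W$.

Since cells are small, such estimates are usually shrunk. Kwon (2020) considers the posterior means of a Gaussian hierarchical model and chooses the hyperparameters by minimizing an unbiased risk estimate (URE). His Theorems 4.1 and 4.2 and Corollary 4.1 show that the URE is uniformly close to the loss, and hence that its minimizer asymptotically does as well as an oracle who knows the effects. He assumes bounded effects, bounded fourth moments, and variance matrices with eigenvalues bounded above and away from zero. No rate is given, and the tuning depends on $W$.

Under heteroskedasticity, this dependence on $W$ cannot be removed within the class. Proposition 4.1 gives a two-period example, with shrinkage toward zero, in which every choice of hyperparameter misses the oracle by a fixed amount in at least one period.

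I show that an estimator outside the class has no such defect. The setting is that of a fixed number of periods, independent errors, and known, bounded variance matrices of bounded condition number. Theorem 4.1 strengthens Kwon's optimality result in three ways.

1. *Matrix optimality.* Up to a remainder, the matrix of average squared errors of the new estimator is below that of every member of the class in the positive semidefinite order. It therefore competes with all the $W$-specific oracles at once.
2. *An exact rate.* Under Kwon's assumptions the remainder is $O(1/J)$, with no logarithm. In general it is a truncated fourth moment of the errors. Theorem 4.3 gives a matching lower bound for i.i.d. errors whose norm is not constant.
3. *Weaker conditions.* The effects, the covariates and the centering parameter are unrestricted. Variances may be arbitrarily small, and fourth moments need not exist.

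The constants grow quickly with the number of periods. The estimator solves a finite-dimensional convex problem with a continuum of constraints, and I do not study its computation.

## 2 Normal means model

In the panel model $Y_{ijt}=X_{ijt}'\beta+\theta_{jt}+\varepsilon_{ijt}$, average $Y_{ijt}-X_{ijt}'\beta$ within each cell $(j,t)$ and stack the $T$ periods. This gives
$$y_j=\theta_j+\varepsilon_j\in\mathbb R^T,\qquad E\varepsilon_j=0,\qquad \operatorname{var}(\varepsilon_j)=M_j,\qquad j=1,\dots,J.$$
The $\theta_j$ are nonrandom. Despite the customary name of the model, the errors need not be normal. Remark 4.3 covers estimated $\beta$.

Let $Z_j$ be a nonrandom $T\times K$ matrix of covariates and $\mathcal S_T^+$ the set of positive semidefinite $T\times T$ matrices. Kwon's class is
$$\widehat\theta_j(\gamma,\Lambda)=y_j-S_j(\Lambda)(y_j-Z_j\gamma),\qquad S_j(\Lambda)=M_j(\Lambda+M_j)^{-1},\tag{1}$$
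with $\gamma\in\mathbb R^K$ and $\Lambda\in\mathcal S_T^+$. The case $K=0$ shrinks toward zero, and $Z_j=I_T$ shrinks toward a free common location.

The norm $\|\cdot\|$ is Euclidean, $e_t$ is the $t$th coordinate vector, and $\sigma_k(\cdot)$ is the $k$th largest singular value. Inequalities between symmetric matrices refer to the positive semidefinite order.

### 2.1 Risk criteria

Define the loss matrix and the weighted loss by
$$L(\widehat\theta)=\frac1J\sum_{j=1}^J(\widehat\theta_j-\theta_j)(\widehat\theta_j-\theta_j)',\qquad \ell_W(\widehat\theta)=\operatorname{tr}\big(WL(\widehat\theta)\big),\quad W\in\mathcal S_T^+ .$$
The *simultaneous regret* $\Delta(\widehat\theta)$ is the smallest $\Delta\ge0$ such that
$$L(\widehat\theta)\le L\big(\widehat\theta(\gamma,\Lambda)\big)+\Delta I_T\qquad\text{for all }\gamma\in\mathbb R^K,\ \Lambda\in\mathcal S_T^+.\tag{2}$$
This compares realized losses. The competitor may thus be chosen with knowledge of $\theta$, $y$ and $W$.

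## 3 Previous work

Xie et al. (2012) prove asymptotic optimality of URE tuning for $T=1$, and Kwon (2020) treats general $T$. The revised version, Kwon (2025), keeps bounded fourth moments of $y_j$ and the lower bound on eigenvalues, and its main theorem is again a limit statement.

Rates are known for a single loss. Under Gaussian noise, Bellec (2018) aggregates $M$ affine estimators at a total cost of order $\log M$. Bellec and Yang (2020) reduce this to a constant, relative to the best risk, for ordered linear smoothers. These must commute, which the estimators in (1) do not when $T\ge2$. Ghosh et al. (2025) obtain fast rates for SURE-trained linear shrinkage of scalar observations. Barnhard (2026) gives oracle inequalities for SURE-based averaging of nonlinear rules under Gaussian noise.

The closest result on many losses is Matsuda (2024), whose oracle inequality for the Efron–Morris estimator holds for every weight matrix. It concerns homoskedastic Gaussian noise, where one shrinkage matrix is best for all $W$. Omniprediction (Gopalan et al., 2022) pursues a similar goal in supervised learning.

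Three ingredients are borrowed. The idea of adding a quadratic distance to the candidates comes from Q-aggregation (Dai et al., 2012). The distance is an atomic norm in the sense of Chandrasekaran et al. (2012). The identities (10) are a form of the volume sampling formulas of Dereziński and Warmuth (2017), and I prove the version needed.

## 4 Simultaneous shrinkage estimator

A *correction* is an array $x=(v_j,w_j)_{j\le J}$ with $v_j\in\mathbb R^T$ and $w_j\in\mathbb R$. Its value at unit $j$ is $x_j(y)=v_j'y_j+w_j$. Put
$$\|x\|_y^2=\sum_jx_j(y)^2,\qquad \|x\|_M^2=\sum_jv_j'M_jv_j,\qquad \|x\|_+^2=\|x\|_y^2+\|x\|_M^2 .$$
The last expression defines a norm. If $u'\theta_j$ is estimated by $u'y_j-x_j(y)$, the total risk is estimated without bias, up to a term free of $x$, by
$$U_u(x)=\|x\|_y^2-2\sum_ju'M_jv_j .$$

An *index* is a triple $k=(u,\gamma,\Lambda)$ with $\|u\|=1$. Let $g_k$ be the correction with $v_j=S_j(\Lambda)'u$ and $w_j=-u'S_j(\Lambda)Z_j\gamma$. It produces the estimates $u'\widehat\theta_j(\gamma,\Lambda)$.

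An *atom* is a combination $\sum_{i=0}^Tc_ig_{k_i}$ of $T+1$ such corrections, with real coefficients. On the linear span $\mathcal V$ of the $g_k$, define
$$N(x)=\inf\Big\{\sum_l\|x^{(l)}\|_+:\ x=\sum_lx^{(l)}\text{ is a finite sum of atoms}\Big\}.$$
This is a norm. It is at least $\|\cdot\|_+$, with equality on atoms.

For $G=(G_1,\dots,G_T)\in\mathcal V^T$ write $G_u=\sum_tu_tG_t$. For $k=(u,\gamma,\Lambda)$ let
$$f_k(G)=U_u(G_u)-U_u(g_k)+\frac{N(G_u-g_k)^2}{3(T+1)} .\tag{3}$$
Let $\widehat G$ minimize the convex function $\sup_kf_k(G)$. Appendix A shows that a measurable minimizer exists. The estimator is
$$\widehat\theta^{\,S}_{jt}=y_{jt}-\widehat G_{t,j}(y).$$
It uses only $(y_j,M_j,Z_j)_{j\le J}$ and has no tuning constant to choose.

**Assumption 4.1.**

(i) The $\varepsilon_j$ are independent, with mean zero and known positive definite variances $M_j$.

(ii) $\sigma_1(M_j)\le\sigma^2$ and $\sigma_1(M_j)/\sigma_T(M_j)\le\kappa$ for all $j$.

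With $\eta_j=\varepsilon_j/\sigma_1(M_j)^{1/2}$, define
$$\delta_J=\max_{j\le J}E\Big[\|\eta_j\|^2\min\big\{1,\|\eta_j\|^2/J\big\}\Big].$$
Since $1\le E\|\eta_j\|^2\le T$ and $\min\{z,z^2\}\ge z-1/4$, we have $3/(4J)\le\delta_J\le T$. From now on, $C$ denotes constants that depend only on $(T,K,\kappa)$.

**Theorem 4.1** (Simultaneous optimality). *Under Assumption 4.1, for every $J$, every $\theta\in\mathbb R^{JT}$ and all covariates,*
$$E\,\Delta(\widehat\theta^{\,S})\le C\sigma^2\delta_J .$$

**Corollary 4.1.** *Under Assumption 4.1,*
$$E\sup_{W\in\mathcal S_T^+,\ \operatorname{tr}W\le1}\Big[\ell_W(\widehat\theta^{\,S})-\inf_{\gamma,\Lambda}\ell_W\big(\widehat\theta(\gamma,\Lambda)\big)\Big]\le C\sigma^2\delta_J .$$
*The bound is $O(J^{1-p/2})$ if $\sup_jE\|\eta_j\|^p<\infty$ for some $p\in[2,4]$. It is $o(1)$ if the $\|\eta_j\|^2$ are uniformly integrable.*

*Proof.* Multiply (2) by $W$ and take traces. The first rate follows from $\min\{1,z\}\le z^{p/2-1}$. The second follows because, for every $R>0$,
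$$\delta_J\le R^2/J+\sup_jE\big[\|\eta_j\|^2\mathbf 1\{\|\eta_j\|^2>R\}\big].\qquad\square$$

*Remark 4.1.* Kwon's Assumption 4.1 implies the case $p=4$. Taking $W=I_T/T$ gives the conclusions of his Theorem 4.2 and Corollary 4.1 for $\widehat\theta^{\,S}$, with rate $1/J$. The quantile and norm restrictions that he places on the center are not needed.

*Remark 4.2.* Inequality (2) covers every data-driven choice of $(\gamma,\Lambda)$. This includes the empirical Bayes maximum likelihood estimator and the URE estimator for any weight matrix. Letting $\Lambda=\lambda I_T$ with $\lambda\to\infty$, it also covers least squares.

*Remark 4.3.* If $\beta$ is estimated, then $y_j=\theta_j+\overline X_j(\beta-\widehat\beta)+\varepsilon_j$, where $\overline X_j$ is the matrix of cell means of the regressors, treated as nonrandom. For any estimator $\widehat\beta$, Theorem 4.1 holds with the extra term $CJ^{-1}E\sum_j\|\overline X_j(\widehat\beta-\beta)\|^2$, where $C$ now also depends on $\dim\beta$. See the end of Appendix A.

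### 4.1 Uniform convergence of the URE

The same proof gives a rate in Kwon's uniform convergence theorem, under weaker conditions. His criterion is
$$\mathbf{URE}(\Lambda)=\frac1J\sum_j\Big[\operatorname{tr}M_j-2\operatorname{tr}\big(S_j(\Lambda)M_j\big)+\|S_j(\Lambda)y_j\|^2\Big].$$

**Theorem 4.2.** *Under Assumption 4.1,*
$$E\sup_{\Lambda\in\mathcal S_T^+}\big|\mathbf{URE}(\Lambda)-\ell_{I_T}(\widehat\theta(0,\Lambda))\big|\le C\sigma\big(\sigma+\|\theta\|/\sqrt J\big)\sqrt{\delta_J}.$$

### 4.2 Optimality of the rate

**Theorem 4.3** (Lower bound). *Let the $\varepsilon_j$ be i.i.d. with law $F$, mean zero and positive definite variance $M$, where $\sigma_1(M)=1$.*

*(i) Fix a nonzero $W\in\mathcal S_T^+$, and let $X,X^*$ be independent copies of $\varepsilon_1'W\varepsilon_1$. Every estimator, even one that knows $F$ and $W$, satisfies*
$$\sup_{\theta\in(\operatorname{supp}F)^J}E\Big[\ell_W(\widehat\theta)-\inf_\Lambda\ell_W(\widehat\theta(0,\Lambda))\Big]\ge\frac18E\frac{(X-X^*)^2}{X+X^*+2J\,EX}.$$

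*(ii) If $\|\varepsilon_1\|$ is not almost surely constant, this bound for $W=I_T$ is at least $c_F\delta_J$, with $c_F>0$ free of $J$. Hence $\inf_{\widehat\theta}\sup_\theta E\Delta(\widehat\theta)\asymp\delta_J$.*

*(iii) Let $p\in[2,4]$. Over all $\theta$ and all $F$ with $M=I_T$ and $E\|\varepsilon_1\|^p\le2T^{p/2}$, the minimax value of $E\Delta$ has order $J^{1-p/2}$ as $J\to\infty$.*

In the setting of (ii), competing under all weight matrices costs only a constant factor more than competing under $W=I_T$. Also, $J\delta_J$ increases to $E\|\varepsilon_1\|^4$, so the rate $1/J$ is attainable exactly when the fourth moment is finite. For bounded $F$ the effects in (i) are bounded, so $1/J$ cannot be improved under Kwon's assumptions.

### 4.3 Two limits

First, no way of tuning $\Lambda$ achieves simultaneous optimality.

**Proposition 4.1.** *Let $T=2$ and $K=0$, and let $J\to\infty$ through multiples of four. There are bounded $\theta_j$, Gaussian errors with $M_j\in\{I_2,2I_2\}$, and $c>0$ with the following property. With probability tending to one, every $\Lambda$ satisfies*
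$$\ell_W(\widehat\theta(0,\Lambda))\ge\inf_{\widetilde\Lambda}\ell_W(\widehat\theta(0,\widetilde\Lambda))+c\qquad\text{for }W=e_1e_1'\text{ or for }W=e_2e_2'.$$

Second, the bound on condition numbers, which is vacuous for $T=1$, cannot be dropped from Theorem 4.1 in general.

**Proposition 4.2.** *Let $T=2$, $K=0$ and $p\in(2,4]$. For every $J\ge2$ there are independent mean-zero errors with positive definite $M_j$, $\sigma_1(M_j)=1$ and $E\|\varepsilon_j\|^p\le132$, such that every estimator satisfies*
$$\sup_\theta E\Big[\ell_{I_2}(\widehat\theta)-\inf_\Lambda\ell_{I_2}(\widehat\theta(0,\Lambda))\Big]\ge\frac{J^{2/p-1}}{16}-\frac2J .$$

For $p>2$, this is of larger order than $J^{1-p/2}$.

## Appendix A Proof of Theorem 4.1

For a correction $x$ define
$$\nu_u(x)=\sum_j\big[(u'\varepsilon_j)\,x_j(y)-u'M_jv_j\big],$$
which is linear in $x$. Expanding the square gives
$$\sum_j\big(u'y_j-x_j(y)-u'\theta_j\big)^2=\sum_j(u'\varepsilon_j)^2+U_u(x)-2\nu_u(x).\tag{4}$$
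Lemma A.1 controls $\nu_u$ on atoms. Lemma A.2, which is deterministic, bounds the minimum of the criterion.

**Lemma A.1.** *Under Assumption 4.1 there are random variables $A,B\ge0$ with $EA+EB^2\le C\sigma^2J\delta_J$ such that, for every atom $x=\sum_{i=0}^Tc_ig_{k_i}$ and every unit vector $u$,*
$$|\nu_u(x)|\le B\|x\|_+,\tag{5}$$
$$\|x\|_M^2\le2\|x\|_y^2+A\|c\|^2.\tag{6}$$

*Proof.* **Step 1: reduction to one scale.** Put $s_l^2=2^{-l}\sigma^2$ for $l\ge0$, and group the units according to $s_l^2/2<\sigma_1(M_j)\le s_l^2$. In group $l$, divide $y_j,\theta_j,Z_j$ by $s_l$, and divide $M_j,\Lambda$ by $s_l^2$. This leaves $v_j$ and $c$ unchanged.

Suppose (5) and (6) hold in each rescaled group, with $EA_l+EB_l^2\le CJ\delta_J$. By summation and Cauchy–Schwarz they then hold in the full sample, with $A=\sum_ls_l^2A_l$ and $B^2=\sum_ls_l^2B_l^2$. Moreover $\sum_ls_l^2\le2\sigma^2$.

It therefore suffices to treat $n\le J$ units with
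$$aI_T\le M_j\le I_T,\qquad a=1/(2\kappa),\qquad\|\varepsilon_j\|\le\|\eta_j\|.$$
Write $\Gamma=J\delta_J\ge3/4$. For an atom $x$ put
$$b_j=v_j'\theta_j+w_j,\qquad\|v\|^2=\sum_j\|v_j\|^2,\qquad H=\max_j\|v_j\|.$$
Then $a\|v\|^2\le\|x\|_M^2\le\|v\|^2$. Since $\sigma_1(S_j(\Lambda))\le\kappa$, we also have $H\le\kappa\sqrt{T+1}\,\|c\|$.

**Step 2: polynomial expansion of atoms.** Let $d=2T(T+1)$ and $\rho=1-a^d$. For $m\ge1$, let $V_m\subset\mathbb R^n$ be the span of the vectors $(p(M_j)z_j)_{j\le n}$. Here $p$ is a polynomial of degree at most $md$ in the matrix entries, and $z_j$ is either $1$, a given entry of $\theta_j$, or a given entry of $Z_j$. These spaces are nonrandom, and
$$\dim V_m\le(1+T+TK)(md+1)^{T^2}.$$
Let $P_m$ be the orthogonal projection on $V_m$, and set
$$\varphi(\xi)=\sum_{m\ge1}\rho^{m-1}\|P_m\xi\|.$$

Fix an atom. I claim that, for each of the sequences $h=(b_j)_j$, $(v_{jt})_j$, $(b_jv_{jt})_j$ and $(v_{js}v_{jt})_j$,
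$$|\xi'h|\le\varphi(\xi)\|h\|\qquad\text{for all }\xi\in\mathbb R^n.\tag{7}$$
Let $\Lambda_0,\dots,\Lambda_T$ be the matrices appearing in the atom, and define
$$q(M)=\prod_{i=0}^T\frac{\det(\Lambda_i+M)}{\det(\Lambda_i+I_T)} .$$
This polynomial has degree at most $d/2$. Since $a(\Lambda_i+I_T)\le\Lambda_i+M_j\le\Lambda_i+I_T$, the numbers $q_j=q(M_j)$ satisfy $a^d\le q_j^2\le1$.

By the adjugate formula, the entries of $q(M)M(\Lambda_i+M)^{-1}$ are polynomials of degree at most $d/2$. Thus $q_jv_{jt}$ is such a polynomial in $M_j$. Also, $q_jb_j$ is a combination of such polynomials multiplied by entries of $\theta_j$ and $Z_j$. In all four cases it follows that $(q_j^2h_j)_j\in V_1$. Now
$$h_j=\sum_{m\ge1}(1-q_j^2)^{m-1}q_j^2h_j .$$
The $m$th term, viewed as a vector, belongs to $V_m$ and has norm at most $\rho^{m-1}\|h\|$. This proves (7).

**Step 3: moments.** Let $\widetilde\varepsilon_j=\varepsilon_j\mathbf 1\{\|\varepsilon_j\|^2\le J\}$. The definition of $\delta_J$ gives
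$$E\|\widetilde\varepsilon_j\|^4\le\Gamma,\qquad E\big[\|\varepsilon_j\|^2\mathbf 1\{\|\varepsilon_j\|^2>J\}\big]\le\delta_J,\qquad P(\|\varepsilon_j\|^2>J)\le\delta_J/J.\tag{8}$$
Define
$$\Phi_1=\sum_t\varphi\big((\widetilde\varepsilon_{jt})_j\big),\qquad\Phi_2=\sum_{s,t}\varphi\big((\widetilde\varepsilon_{js}\widetilde\varepsilon_{jt}-(M_j)_{st})_j\big).$$
For independent mean-zero $\xi_j$ and an orthogonal projection $P$ of rank $r$, expanding $\xi'P\xi$ gives
$$E\|P\xi\|^2\le r\max_jE\xi_j^2,\qquad E\|P\xi\|^4\le3r^2\big(\max_jE\xi_j^2\big)^2+r\max_jE\xi_j^4 .$$

By (8), the sequences in $\Phi_1$ have mean vectors of norm at most $\delta_J\le T$. After centering, their coordinates have variance at most $1$ and fourth moment at most $16\Gamma$. The sequences in $\Phi_2$ have mean vectors of squared norm at most $J\delta_J^2\le T\Gamma$, and coordinate variances at most $\Gamma$. Since $\dim V_m$ grows polynomially and $\rho<1$, Minkowski's inequality yields
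$$E\Phi_1^4+E\Phi_2^2\le C\Gamma .$$

**Step 4: no truncation.** Let $\mathcal E=\{\max_j\|\varepsilon_j\|^2\le J\}$. On $\mathcal E$ we have $\widetilde\varepsilon_j=\varepsilon_j$. Use $x_j(y)=b_j+v_j'\varepsilon_j$ and apply (7) coordinate by coordinate:
$$|\nu_u(x)|\le\Phi_1\|b\|+\Phi_2\|v\|,$$
$$\Big|\sum_jb_jv_j'\varepsilon_j\Big|\le\Phi_1H\|b\|,\qquad\Big|\sum_j(v_j'\varepsilon_j)^2-\|x\|_M^2\Big|\le\Phi_2H\|v\| .$$
As $H\le\|v\|$, the last bound and the triangle inequality give $\|b\|\le\|x\|_y+(1+\Phi_2)^{1/2}\|v\|$. Thus (5) holds on $\mathcal E$ with $B=C(1+\Phi_1^2+\Phi_2)$. Next,
$$\begin{aligned}\|x\|_y^2&\ge\|b\|^2-2\Phi_1H\|b\|+\|x\|_M^2-a^{-1/2}\Phi_2H\|x\|_M\\&\ge\tfrac12\|x\|_M^2-H^2\big(\Phi_1^2+\Phi_2^2/(2a)\big).\end{aligned}$$
Thus (6) holds on $\mathcal E$ with $A=C(\Phi_1^2+\Phi_2^2)$. By Step 3, $E[(A+B^2)\mathbf 1_{\mathcal E}]\le C\Gamma$.

**Step 5: the remaining event.** On $\mathcal E^c$, Cauchy–Schwarz gives (5) with $B^2=n+\sum_j\|\varepsilon_j\|^2$. The bound $\|x\|_M^2\le nH^2$ gives (6) with $A=Cn$. By (8) and independence,
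$$P(\mathcal E^c)\le\delta_J,\qquad E\big[\|\varepsilon_j\|^2\mathbf 1_{\mathcal E^c}\big]\le\delta_J+T\delta_J .$$
Hence $E[(A+B^2)\mathbf 1_{\mathcal E^c}]\le C\Gamma$. $\square$

**Lemma A.2.** *Fix $y$, and let $A\ge0$ satisfy (6) for all atoms. Then $\sup_kf_k$ attains its minimum on $\mathcal V^T$, and the minimum is at most $A/3$.*

*Proof.* **Step 1: a mixture of indices.** Let $\pi$ be a finitely supported probability distribution on indices, and write $u_k$ for the direction of index $k$. I construct $G$ with $\sum_k\pi_kf_k(G)\le A/3$.

Regress $g_k$ on $u_k$. That is, with $\Omega=\sum_k\pi_ku_ku_k'$ and its pseudoinverse $\Omega^+$, set
$$G_u=\sum_l\pi_l\,(u'\Omega^+u_l)\,g_l,\qquad h_k=g_k-G_{u_k}.$$
The residuals satisfy the normal equations
$$\sum_k\pi_ku_{kt}h_k=0,\qquad t=1,\dots,T.\tag{9}$$
The difference $U_{u_k}(g_k)-U_{u_k}(G_{u_k})$ equals $\|h_k\|_y^2$ plus a fixed bilinear function of $(u_k,h_k)$. By (9), the bilinear part has $\pi$-average zero. Hence, with $Q=\sum_k\pi_k\|h_k\|_y^2$,
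$$\sum_k\pi_kf_k(G)=-Q+\frac1{3(T+1)}\sum_k\pi_kN(h_k)^2 .$$

Let $r\le T$ be the rank of $\Omega$, and express the $u_k$ in an orthonormal basis of its range. Draw $k_0,\dots,k_r$ independently from $\pi$, with expectation denoted by $E_\pi$. Put
$$c_i=(-1)^i\det(u_{k_l}:l\ne i),\qquad x=\sum_{i=0}^rc_ig_{k_i}.$$
Then $x$ is an atom. Cramer's rule gives $\sum_ic_iu_{k_i}=0$, so also $x=\sum_ic_ih_{k_i}$. The number $D=E_\pi c_i^2$ is positive and does not depend on $i$.

The coefficient $c_i$ does not involve $k_i$, while $c_l$ is linear in $u_{k_i}$ for $l\ne i$. So, by (9), averaging $c_ic_lh_{k_i}$ over $k_i$ alone gives zero when $l\neq i$. All cross terms in the following expressions therefore vanish:
$$E_\pi[c_0x\mid k_0]=Dh_{k_0},\qquad E_\pi\|x\|_y^2=(r+1)DQ,\qquad E_\pi\|c\|^2=(r+1)D.\tag{10}$$
The first identity writes $h_{k_0}$ as an average of atoms. Since $E_\pi[c_0^2\mid k_0]=D$, Cauchy–Schwarz gives
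$$N(h_{k_0})^2\le D^{-2}\big(E_\pi[\,|c_0|\,\|x\|_+\mid k_0]\big)^2\le D^{-1}E_\pi[\|x\|_+^2\mid k_0].$$
By (6), $\|x\|_+^2\le3\|x\|_y^2+A\|c\|^2$. Averaging over $k_0$ and using (10),
$$\sum_k\pi_kN(h_k)^2\le(T+1)(3Q+A).$$
Therefore $\sum_k\pi_kf_k(G)\le A/3$.

**Step 2: all indices.** Each $f_k$ is a finite convex function on the finite-dimensional space $\mathcal V^T$. For any finite set of indices, the minimax theorem for finitely many convex functions and Step 1 give
$$\inf_G\max_kf_k(G)=\max_\pi\inf_G\sum_k\pi_kf_k(G)\le A/3 .$$
Since $N\ge\|\cdot\|_+$, the function $\max_{t\le T}f_{(e_t,0,0)}$ has compact sublevel sets. If the finite set contains these $T$ indices, the infimum above is therefore attained.

So the closed sets $\{G:f_k(G)\le A/3\}$ have the finite intersection property, and one of their finite intersections is compact. They have a common point. Finally, $\sup_kf_k$ is lower semicontinuous with compact sublevel sets, so it attains its minimum. $\square$

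For every $y$, (6) holds with $A=J\sigma^2\kappa^2(T+1)$, so a minimizer always exists. The norms $\|\cdot\|_+$ at $y$ and $\widetilde y$ differ by a factor $1+O(\|y-\widetilde y\|)$, and so do the norms $N$. Hence $\sup_kf_k$ is jointly lower semicontinuous in $(G,y)$. The minimizers of such a function admit a measurable selection (Rockafellar and Wets, 1998, Theorem 14.37).

*Proof of Theorem 4.1.* By linearity, (5) implies $|\nu_u(x)|\le BN(x)$ for all $x\in\mathcal V$. Fix $k=(u,\gamma,\Lambda)$ and put $h=\widehat G_u-g_k$. By (4), (3) and Lemma A.2,
$$\begin{aligned}J\,u'\big[L(\widehat\theta^{\,S})-L(\widehat\theta(\gamma,\Lambda))\big]u&=U_u(\widehat G_u)-U_u(g_k)-2\nu_u(h)\\&\le\frac A3-\frac{N(h)^2}{3(T+1)}+2BN(h)\\&\le\frac A3+3(T+1)B^2 .\end{aligned}$$
The last expression is nonnegative and does not depend on $k$, so it bounds $J\Delta(\widehat\theta^{\,S})$. Take expectations and apply Lemma A.1. $\square$

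*Proof of Remark 4.3.* In the definition of $V_m$, also allow $z_j$ to be an entry of $\overline X_j$. The effects enter Lemma A.1 only through $b_j$. Its proof thus applies with $\theta_j+\overline X_j\zeta$ in place of $\theta_j$, for all $\zeta$ at once and with the same $A$ and $B$.

Take $\zeta=\beta-\widehat\beta$. Apart from terms free of $x$, the right side of (4) gains $-2\sum_j(u'\overline X_j\zeta)x_j(y)$. This is covered by adding $(\sum_j\|\overline X_j\zeta\|^2)^{1/2}$ to $B$. $\square$

## Appendix B Proof of Theorem 4.2

Summing (4) over $u=e_1,\dots,e_T$ gives
$$J\big[\mathbf{URE}(\Lambda)-\ell_{I_T}(\widehat\theta(0,\Lambda))\big]=\sum_j\big(\operatorname{tr}M_j-\|\varepsilon_j\|^2\big)+2\sum_t\nu_{e_t}\big(g_{(e_t,0,\Lambda)}\big).$$
Split each term of the first sum according to whether $\|\eta_j\|^2\le J$. Its expected absolute value is then at most $\sigma^2J(\sqrt{\delta_J}+2\delta_J)$.

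For the second sum, $\|g_{(e_t,0,\Lambda)}\|_+\le\kappa(\|y\|+\sigma\sqrt J)$ for all $\Lambda$. By (5) and Cauchy–Schwarz, its expected supremum in absolute value is at most $C\sigma\sqrt{J\delta_J}\,(\|\theta\|+\sigma\sqrt J)$. Divide by $J$ and use $\delta_J\le T$. $\square$

## Appendix C Proof of Theorem 4.3

(i) Draw the $\theta_j$ i.i.d. from $F$, independently of the errors. Then $(\theta,\varepsilon)$ is exchangeable, so $E[\theta\mid y]=y/2$. No estimator has smaller Bayes risk than $y/2$.

Put $X_j=\theta_j'W\theta_j$ and $X_j^*=\varepsilon_j'W\varepsilon_j$, with sums $H$ and $H^*$. For $|s|\le1/4$, the estimator $(1/2+s)y$ belongs to (1), with $\Lambda$ a multiple of $M$. Moreover,
$$\begin{aligned}J\big[\ell_W(y/2)-\ell_W((1/2+s)y)\big]&=s(H-H^*)-s^2\sum_jy_j'Wy_j\\&\ge s(H-H^*)-2s^2(H+H^*).\end{aligned}$$
The oracle may choose $s=(H-H^*)/(4(H+H^*))$, where $0/0=0$. The Bayes regret is therefore at least
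$$\frac1{8J}E\frac{(H-H^*)^2}{H+H^*}=\frac18E\frac{(X_1-X_1^*)^2}{H+H^*}.$$
For the equality, swapping $X_j$ with $X_j^*$ preserves $H+H^*$ and shows that the cross terms vanish. Jensen's inequality, conditional on $(X_1,X_1^*)$, completes the proof.

(ii) Take $W=I_T$, so that $\mu=EX\in[1,T]$. Let $\Psi_J$ be the expectation on the right side of (i). Markov's inequality gives $P(X^*\le2\mu)\ge1/2$. On $\{X\ge4\mu,\ X^*\le2\mu\}$, the numerator is at least $X^2/4$ and the denominator is at most $4T\max\{X,J\}$. Since $\delta_J=E[X^2/\max\{X,J\}]$, it follows that
$$\Psi_J\ge\frac{\delta_J-16T^2/J}{32T}.\tag{11}$$
Also $J\Psi_J\ge\Psi_1$, and $\Psi_1>0$ because $X$ is not constant. Hence
$$\delta_J\le\big(32T+16T^2/\Psi_1\big)\Psi_J .$$
The regret for $W=I_T$ is at most $T\Delta$, so this also bounds $\sup_\theta E\Delta$ from below. Theorem 4.1 supplies the upper bound.

(iii) The upper bound follows from Theorem 4.1 and the bound on $\delta_J$ in Corollary 4.1. For the lower bound let $\varepsilon_1=R\omega$, where $\omega$ is uniform on the sphere of radius $\sqrt T$ and independent of $R\ge0$.

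For $p=4$, let $R^2$ be uniform on $\{1/2,3/2\}$ and apply (ii). For $p<4$, let $R^2=J$ with probability $J^{-p/2}/2$. Otherwise let $R^2$ equal the constant in $[0,1]$ that makes $ER^2=1$. Then $ER^p\le3/2$ and $\delta_J\ge TJ^{1-p/2}/2$. Apply (11). $\square$

## Appendix D Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* For $m=1,2$ define $\Theta_m$ by
$$(\Theta_m+mI_2)^{-1}=\frac1{m^2+3m+1}\begin{pmatrix}1+m&-1\\-1&1+m\end{pmatrix}.$$
The eigenvalues of $\Theta_m$ are $3+1/m$ and $(m+1)/(m+2)$. So both matrices are positive definite, and $\Theta_1\ne\Theta_2$.

For each $m$, give half the units the variance $M_j=mI_2$. Let their effects be the two columns of $\sqrt2\,\Theta_m^{1/2}$, in equal numbers. Put
$$D_m(\Lambda)=m(\Lambda+mI_2)^{-1}-m(\Theta_m+mI_2)^{-1}.$$
These matrices are bounded in $\Lambda$. The law of large numbers and completion of the square give, uniformly in $\Lambda$,
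$$L(\widehat\theta(0,\Lambda))=L^*+\frac12\sum_{m=1}^2D_m(\Lambda)(\Theta_m+mI_2)D_m(\Lambda)'+o_p(1),$$
where $L^*$ does not depend on $\Lambda$.

For $\Lambda=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, the first rows of $D_1$ and $D_2$ both vanish. For $\Lambda=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, the second rows both vanish. Hence, for any $\Lambda$, the regrets for $e_1e_1'$ and $e_2e_2'$ sum to at least
$$\tfrac12\sum_m\operatorname{tr}\big(D_m(\Lambda)D_m(\Lambda)'\big)+o_p(1).$$
The leading term is bounded away from zero. Otherwise some sequence of matrices $\Lambda$ would converge to both $\Theta_1$ and $\Theta_2$. $\square$

*Proof of Proposition 4.2.* Take pairwise nonparallel unit vectors $u_j\in\mathbb R^2$, with unit normals $u_j^\perp$. Let $R=J^{1/p}$ and $\tau\in(0,1]$, and set
$$\varepsilon_j=\Big(\sqrt{1-R^2/(2J)}\;r_j+Rs_j\Big)u_j+\sqrt\tau\,\widetilde r_ju_j^\perp .$$
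Here $r_j,\widetilde r_j$ are random signs, and $s_j$ equals each of $\pm1$ with probability $1/(4J)$ and is zero otherwise. All these variables are independent. Then $M_j=u_ju_j'+\tau u_j^\perp u_j^{\perp\prime}$, and $E\|\varepsilon_j\|^p\le2^{p-1}(2^p+1/2)\le132$.

Use the following prior. With probability $1/2$, $\theta=0$. Otherwise $\theta_i=\pm Ru_i$ for a uniformly chosen unit and sign, and all other effects are zero.

Revealing the $r_j$ and $\widetilde r_j$ can only help the estimator. The data then reduce to $z=(s_j+u_j'\theta_j/R)_{j\le J}$. Consider the event that $z$ equals a given signed coordinate vector, with its nonzero entry at $i$. Since $(1-1/(2J))^J\ge1/2$, this event has joint probability at least $1/(16J)$ with $\theta=0$. The same holds jointly with $\theta_i=z_iRu_i$.

The squared distances from any estimate to these two values of $\theta$ sum to at least $R^2/2$. Summing over the $2J$ events, every estimator has Bayes risk $E[J\ell_{I_2}]\ge R^2/16$.

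If $\theta=0$, the oracle has zero loss with $\Lambda=0$. Otherwise take $\Lambda=\lambda u_iu_i'$ and let $\lambda\to\infty$. The estimate of $\theta_j$ converges to
$$u_i\,\frac{u_i'M_j^{-1}y_j}{u_i'M_j^{-1}u_i},$$
which is unbiased, with mean squared error $1/(u_i'M_j^{-1}u_i)$. This equals $1$ for $j=i$, and tends to $0$ as $\tau\to0$ for $j\ne i$. For small enough $\tau$, the oracle's expected total loss is thus at most $2$. Subtracting and dividing by $J$ gives the result. $\square$
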